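# Run-Length Lower Bounds for Covariance-Correlation Estimators in MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance-correlation estimator of Banerjee and Vats estimates Monte Carlo error by attaching marginal initial sequence variances to a batch-means correlation matrix. We determine how far this construction can be improved, for stationary reversible Gaussian autoregressions of fixed dimension $d$. Let $\tau$ bound the autocorrelation time, and let $1/\kappa$ bound the eigenvalues of the asymptotic correlation matrix from below. Batch means gives valid confidence ellipsoids once the run length $n$ dominates $\tau$, whatever $\kappa$ is. We show that for $d\ge3$ and $\tau\to\infty$, any estimator whose diagonal is computed coordinatewise, at the root-$n$ rate on independent data, needs $n$ of order $\kappa\tau$. The bound holds for every correlation estimator and is attained. Within the regime where the entries are consistently estimated, we also find the exact thresholds for initial sequence diagonals ($d\ge4$) and for the Banerjee–Vats estimator ($d\ge3$). Below the latter threshold, worst-case coverage tends to zero although the determinant is consistently estimated. A preliminary whitening step removes the dependence on $\kappa$.

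## 1 Introduction

Output analysis for Markov chain Monte Carlo (MCMC) rests on a central limit theorem. For a stationary chain $\{X_t\}$ in $\mathbb R^d$ with mean $\theta$ and sample mean $\bar X_n$, it takes the form
$$\sqrt n(\bar X_n-\theta)\overset{d}{\to}\mathrm N_d(0,\Sigma).$$
An estimate of $\Sigma$ provides a confidence ellipsoid for $\theta$ and, through its determinant, an effective sample size (Vats et al., 2019). Batch-means estimators (Chen and Seila, 1987) are cheap but tend to underestimate. The initial sequence estimator (ISE) of Geyer (1992) is asymptotically conservative, but its multivariate versions (Kosorok, 2000; Dai and Jones, 2017) are expensive. Flegal and Kurtz-Garcia (2024) give a review.

Banerjee and Vats (2024) combine the two. Their covariance-correlation estimator (CC-ISE) takes its variances from the univariate ISE and its correlations from batch means. For a fixed chain, they prove that its determinant and the absolute values of its entries are asymptotically conservative. The construction invites improvement, since either ingredient can be replaced. They try the marginal estimator of Berg and Song (2023), and the element-wise estimator of Song and Berg (2023) also builds its diagonal one coordinate at a time.

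We show that this construction has a cost that entries and determinants do not reveal. Let $U_t,V_t,W_t$ be independent standard normal variables, and take
$$X_t=(U_t,\;V_t,\;U_t+V_t+\varepsilon W_t)^\top. \tag{1}$$
With batch size $\lfloor n^{1/3}\rfloor$ and $\varepsilon=o(n^{-1/3})$, the CC-ISE ellipsoid has asymptotically the right volume, yet its coverage tends to zero. The batch-means ellipsoid from the same draws has nominal limiting coverage. The reason is that the ellipsoid is thin, and rescaling the coordinates separately tilts it away from $\theta$.

Our main result is that changing the ingredients cannot remove the problem. The variances of nearly dependent coordinates must nearly satisfy a parallelogram law, and a marginal estimator that is accurate on independent data cannot obey that law. The table gives the resulting run lengths for the Gaussian chains of Section 2.2, where $\tau$ bounds the autocorrelation time and $\kappa$ measures ill-conditioning.

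| Estimator | Run length | Status |
|---|---|---|
| Batch means, suitable batch size | $\tau$ | sufficient |
| Best with a root-$n$ coordinatewise diagonal | $\kappa\tau$ | sharp (Theorem 1) |
| Best with the ISE diagonal | $\kappa\tau(\tau\log\tau+\log n)$ | sharp (Theorem 2) |
| CC-ISE, best batch size | $\kappa\tau^2\log\tau+\kappa^{3/2}\tau$ | sharp (Theorem 3) |
| Whitened ISE, suitable batch size | $\tau^2\log\tau$ | sufficient (Theorem 4) |

The lower bounds assume $d\ge3$. Theorem 1 assumes $\tau\to\infty$, and Theorem 2 assumes $d\ge4$. Theorems 2 and 3 concern runs long enough for the entries to be consistently estimated.

Several of the ideas have precedents. The tension between superefficiency and nearby alternatives goes back to Le Cam (1953); see also Brown and Low (1996). Kojevnikov and Song (2021) use contiguity to prove impossibility results for long-run variance estimation. Preinerstorfer and Pötscher (2016) show that many autocorrelation-robust tests have size one or lose all power when dependence is arbitrarily strong. Those obstructions come from the dependence, whereas ours occur on classes where batch means is uniformly valid. In robust statistics, matrices assembled from univariate scales (Gnanadesikan and Kettenring, 1972) are known to lack affine equivariance, and our whitening step adapts the remedy of Maronna and Zamar (2002). We know of no earlier lower bound in terms of $\kappa$ for estimators with a coordinatewise diagonal.

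Section 2 introduces the estimators and the chains. Section 3 states the lower bounds and their converses, and Section 4 presents the whitened estimator. Proofs are in the appendices.

## 2 Estimators and Chains

### 2.1 Initial Sequence and Covariance-Correlation Estimators

For a scalar series $y_1,\dots,y_n$, let
$$\hat\gamma_k=\frac1n\sum_{t=1}^{n-k}(y_t-\bar y)(y_{t+k}-\bar y),\qquad \hat\Gamma_i=\hat\gamma_{2i}+\hat\gamma_{2i+1},\qquad F_k=-\hat\gamma_0+2\sum_{i=0}^k\hat\Gamma_i .$$
Geyer's estimator is $\hat\sigma^2_{\rm ISE}(y)=F_{k_n}$, where $k_n$ is the largest $k\in\{0,\dots,\lfloor n/2\rfloor-1\}$ with $\hat\Gamma_1,\dots,\hat\Gamma_k>0$.

For a deterministic batch size $b$, put $a=\lfloor n/b\rfloor$. The batch-means estimator $\hat\Sigma_{\rm BM}(b)$ is $b$ times the sample covariance matrix, with divisor $a-1$, of the $a$ batch means.

Given a matrix $\tilde\Sigma$ and numbers $s_1,\dots,s_d$, the *rescaling of $\tilde\Sigma$ to the diagonal $s$* is
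$$D\tilde\Sigma D,\qquad D=\operatorname{diag}(D_1,\dots,D_d),\qquad D_i=(s_i/\tilde\Sigma_{ii})^{1/2}. \tag{2}$$
We set $D_i=0$ if $s_i\le0$ or $\tilde\Sigma_{ii}\le0$. The CC-ISE $\hat\Sigma_{\rm cc}$ is the rescaling of $\hat\Sigma_{\rm BM}(b)$ to $s_i=\hat\sigma^2_{\rm ISE}(X^{(i)})$, where $X^{(i)}$ is the $i$th coordinate series.

In general, an *estimator* is a symmetric matrix $\hat\Sigma$ that is a measurable function of the centered sample $(X_t-\bar X_n)_{t\le n}$. It *has diagonal $T_n$*, for a function $T_n:\mathbb R^n\to\mathbb R$, if $\hat\Sigma_{ii}=T_n(X^{(i)})$ for all $i$ whenever $\hat\Sigma$ is positive-definite. The off-diagonal entries are unrestricted. The confidence ellipsoid is
$$\mathcal C(\hat\Sigma)=\{\mu:\ n(\bar X_n-\mu)^\top\hat\Sigma^{-1}(\bar X_n-\mu)<\chi^2_{d,1-\alpha}\},$$
taken to be empty if $\hat\Sigma$ is not positive-definite.

### 2.2 A Class of Reversible Chains

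We work with reversible Gaussian vector autoregressions, the model used as a benchmark by Dai and Jones (2017) and Banerjee and Vats (2024).

**Assumption 1.** The dimension $d$ is fixed, and $\tau=\tau_n\ge2$ and $\kappa=\kappa_n\ge1$ are sequences with $\tau=o(n)$. At run length $n$, the chain is $X_t=\theta+AZ_t$, where:

1. The coordinates of $Z_t$ are independent stationary centered Gaussian AR(1) processes. The $j$th has lag-$k$ auto-covariance $\phi_j^{|k|}/\tau_j$, where $\tau_j\in[1,\tau]$ and $\phi_j=(\tau_j-1)/(\tau_j+1)$.
2. The matrix $A$ is invertible, and the correlation matrix $\mathcal R$ of $\Sigma=AA^\top$ satisfies $\lambda_{\min}(\mathcal R)\ge1/\kappa$.

Assumption 1 is in force throughout. Each $Z^{(j)}$ has asymptotic variance one and integrated autocorrelation time $\tau_j$, so $\Sigma$ is the asymptotic covariance matrix of the chain. The condition number of $\mathcal R$ is at most $d\kappa$. Estimators may depend on $\tau$ and $\kappa$.

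We measure error through
$$Q=A^{-1}\hat\Sigma A^{-\top},\qquad \rho(Q)=\lambda_{\min}(Q)/\lambda_{\max}(Q),$$
with $\rho(Q)=0$ if $Q$ is not positive-definite. An estimator is **valid** if $Q\to I$ in probability along every sequence of chains satisfying Assumption 1. It **fails** if $\rho(Q)\to0$ in probability along some such sequence.

**Proposition 1.** *Let $d\ge2$.*

*(a) For a valid estimator, $\Pr\{\theta\in\mathcal C(\hat\Sigma)\}\to1-\alpha$, and $\det\hat\Sigma/\det\Sigma\to1$ in probability, along every sequence of chains.*

*(b) Suppose $\rho(Q)\to0$ in probability along a sequence of chains. Then for every $K<\infty$ and every positive function $c_n$ of the centered sample,*
$$\Pr\{\theta\in\mathcal C(c_n\hat\Sigma),\ \det(c_n\hat\Sigma)\le K\det\Sigma\}\to0 .$$

*Proof.* See Appendix B.1.

A failing estimator therefore cannot be rescued by recalibrating its critical value. It must either miss $\theta$ or inflate the volume by an unbounded factor. Batch means, in contrast, is valid for every $\kappa$ when $\tau\ll b\ll n$ (Lemma 1).

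## 3 Lower Bounds for Covariance-Correlation Estimators

### 3.1 Arbitrary Marginal Estimators

We first leave both ingredients free. By *white noise* we mean a sequence of independent $\mathrm N(0,1)$ variables.

**Theorem 1.** *Let $d\ge3$ and $\tau\to\infty$, and let $U$ be white noise.*

*(a) Suppose $T_n(U)=1+o_P(\sqrt{\tau/n})$. If $\kappa\tau/n\to\infty$, then every estimator with diagonal $T_n$ fails.*

*(b) If $\kappa\tau/n\to0$, then there are a rule $T_n$ with $T_n(U)=1+O_P(n^{-1/2})$ and a valid estimator with diagonal $T_n$.*

*Proof.* See Appendix B.2.

**Remark 1.** The hypothesis of (a) concerns independent data only, and it holds for any rule that is root-$n$ consistent on such data. Lemma 3(d) verifies it for the ISE. It then also holds for Geyer's initial monotone and convex estimators, which lie between $F_0$ and $\hat\sigma^2_{\rm ISE}$.

**Remark 2.** The example behind (a) has coordinates $U+\sqrt hV$, $U-\sqrt hV$ and a slight perturbation of $U$. Here $V$ is slow and $h=\sqrt{\tau/n}$. Viewed separately, the first two series are contiguous to white noise, so all three variance estimates equal $1+o_P(h)$. Viewed jointly, they reveal $V$, and the parallelogram law requires the average of the first two variances to exceed the third by about $h$.

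### 3.2 Initial Sequence Marginals

We now fix the diagonal and ask what the best correlation estimator can achieve. Define
$$\eta_n^2=\frac{\tau^2\log\tau+\tau\log n}{n}.$$

**Theorem 2.** *Let $d\ge4$ and $\eta_n\to0$.*

*(a) If $\kappa\eta_n^2\to\infty$, then every estimator with diagonal $\hat\sigma^2_{\rm ISE}$ fails.*

*(b) If $\kappa\eta_n^2\to0$, then the rescaling of $2\hat\Sigma_{\rm BM}(2b)-\hat\Sigma_{\rm BM}(b)$ to the ISE diagonal, with $b=\lceil\tau\log n\rceil$, is valid.*

*Proof.* See Appendix B.3.

The matrix in (b) is the flat-top batch-means estimator of Liu and Flegal (2018). Part (a) covers the CC-ISE with any data-driven batch size computed from the centered sample.

### 3.3 The CC-ISE

For batch size $b=b_n$, define
$$\delta_n^2=\frac{\tau^2}{b^2}+\frac bn+\frac{\tau^2\log\tau}{n}.$$

**Theorem 3.** *Let $d\ge3$ and $\delta_n\to0$.*

*(a) For every $\kappa$ and along every sequence of chains,*
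$$\frac{\det\hat\Sigma_{\rm cc}}{\det\Sigma}=1+O_P(\delta_n),\qquad \frac{(\hat\Sigma_{\rm cc})_{ij}-\Sigma_{ij}}{\sqrt{\Sigma_{ii}\Sigma_{jj}}}=O_P(\delta_n).$$

*(b) If $\kappa\delta_n^2\to0$, then $\hat\Sigma_{\rm cc}$ is valid.*

*(c) If $\kappa\delta_n^2\to\infty$, then $\hat\Sigma_{\rm cc}$ fails, and $\Pr\{\theta\in\mathcal C(\hat\Sigma_{\rm cc})\}\to0$ along some sequence of chains. If $\kappa b/n\to\infty$, these may be taken to be the independent samples (1), with $\varepsilon=5\kappa^{-1/2}$ and with white-noise coordinates appended when $d>3$.*

*Proof.* See Appendix B.4.

**Remark 3.** The choice $b\asymp(\tau^2n)^{1/3}$ minimizes the order of $\delta_n$ and gives the threshold $\kappa\tau^2\log\tau+\kappa^{3/2}\tau$. For bounded $\tau$ and $d\ge4$, the CC-ISE tolerates $\kappa$ up to order $n^{2/3}$. A better correlation estimator raises this to $n/\log n$, and none can go further.

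## 4 A Whitened Initial Sequence Estimator

The dependence on $\kappa$ comes from applying the marginal rule in the given coordinates. Following the idea of Maronna and Zamar (2002), we may change coordinates first. Let $\hat\Sigma_{\rm BM}(b)=\hat C\hat C^\top$ be the Cholesky factorization, put $\tilde X_t=\hat C^{-1}X_t$, and define
$$\hat\Sigma_{\rm w}=\hat C\operatorname{diag}\big(\hat\sigma^2_{\rm ISE}(\tilde X^{(1)}),\dots,\hat\sigma^2_{\rm ISE}(\tilde X^{(d)})\big)\hat C^\top .$$
We set $\hat\Sigma_{\rm w}=0$ if $\hat\Sigma_{\rm BM}(b)$ is singular. For $n\ge d$, the cost is $\mathcal O(d^2n+dn\log n)$. The first term is the order of the cost of the sample covariance matrix, which the effective sample size already requires.

**Theorem 4.** *If $\delta_n\to0$, then $\hat\Sigma_{\rm w}$ is valid for every sequence $\kappa$.*

*Proof.* See Appendix B.5.

## 5 Discussion

The guarantees of Banerjee and Vats (2024) concern a fixed chain, and nothing here contradicts them. Our results show that they cannot be strengthened to coverage guarantees that are uniform over linear reparametrizations. Theorem 3(a) adds that the effective sample size gives no warning of the failure.

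The lower bounds carry over to any class of chains that contains ours. The matching upper bounds and Theorem 4 are proved only under Assumption 1, and the estimators in Theorems 1(b) and 2(b) use knowledge of the class. All thresholds are worst-case orders of magnitude. We have not treated their boundary cases, $d=2$, growing dimension, or parallel chains.

## Appendix A: Preliminary Results

All $O_P$ and $o_P$ statements hold along an arbitrary sequence of chains. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. "With high probability" means with probability tending to one.

### A.1 Gaussian Quadratic Forms

Call $Y_t=w^\top Z_t$ a *standard series* if $w$ is a deterministic unit vector. Put $\phi=(\tau-1)/(\tau+1)$, so that $2/\tau\le\log(1/\phi)\le4/\tau$. The auto-covariances of a standard series satisfy
$$\gamma_k\ge0,\qquad\sum_{k\in\mathbb Z}\gamma_k=1,\qquad\sum_{k\in\mathbb Z}|k|\gamma_k\le\frac\tau2,\qquad\gamma_{k+1}\le\phi\gamma_k\quad(k\ge0). \tag{3}$$
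In particular, the covariance matrix $G$ of $Y=(Y_1,\dots,Y_n)^\top$ satisfies $0\preceq G\preceq I$.

Let $B$ be symmetric and $q=Y^\top BY-\mathbf E\,Y^\top BY$. Diagonalizing $G^{1/2}BG^{1/2}$ gives
$$\mathbf Eq^2\le2\|B\|_F^2,\qquad\mathbf Eq^4\le60\|B\|_F^4,\qquad\log\mathbf Ee^q\le2\|B\|_F^2\ \text{ if }\|B\|\le\tfrac14. \tag{4}$$
If $Y$ is white noise and $\|B\|\le1/4$, then
$$\log\mathbf Ee^q=\|B\|_F^2\,\{1+O(\|B\|)\}. \tag{5}$$
By (5), finitely many centered forms in white noise converge jointly to independent standard normals, provided that their matrices are Frobenius-orthogonal and satisfy $2\|B\|_F^2\to1$ and $\|B\|\to0$.

We also use *polarization*. A quadratic statistic of $w^\top Z$ equals $w^\top Nw$ for a symmetric $d\times d$ matrix $N$. Up to a constant depending on $d$, the norm $\|N\|$ is bounded by the largest value of $|w^\top Nw|$ over the unit vectors $e_i$ and $(e_i+e_j)/\sqrt2$, $i\ne j$.

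### A.2 Batch Means and Rescaling

**Lemma 1.** *Let $b=o(n)$ and $c_j=(\tau_j^2-1)/(2\tau_j)$. Then*
$$Q_{\rm BM}(b):=A^{-1}\hat\Sigma_{\rm BM}(b)A^{-\top}=I-\operatorname{diag}\Big(\frac{c_j(1-\phi_j^b)}{b}\Big)+O_P\big(\sqrt{b/n}\big).$$

*Proof.* The left side is the batch-means estimator of $Z$. Summing geometric series,
$$v_j(b):=b\operatorname{Var}\big(\bar Z^{(j)}_b\big)=1-c_j(1-\phi_j^b)/b\in[0,1].$$
Hence $\mathbf EQ_{\rm BM}(b)$ is diagonal, with entries $\{av_j(b)-v_j(ab)\}/(a-1)=v_j(b)+O(1/a)$. For a scalar series, the estimator is a quadratic form whose matrix is a projection of rank $a-1$ divided by $a-1$. By (4) and polarization, the fluctuation is $O_P(a^{-1/2})$. ∎

**Lemma 2.** *Let $r_n\to0$. Suppose $\tilde Q=A^{-1}\tilde\Sigma A^{-\top}=I+O_P(r_n)$ and $s_i/\Sigma_{ii}=1+O_P(r_n)$ for each $i$. Then the rescaling (2) has $D=I+O_P(r_n)$, and it is valid if $\kappa r_n^2\to0$.*

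*Proof.* The ratio $\tilde\Sigma_{ii}/\Sigma_{ii}$ is a Rayleigh quotient of $\tilde Q$, which gives the claim about $D$. Next,
$$Q=M\tilde QM^\top,\qquad M=A^{-1}DA. \tag{6}$$
Normalizing the rows of $A$ leaves $M$ unchanged and makes $AA^\top=\mathcal R$. Thus $\|M-I\|\le\sqrt{d\kappa}\,\|D-I\|=O_P(\sqrt\kappa\,r_n)$. ∎

### A.3 The Univariate ISE

Let $H=I-\mathbf 1\mathbf 1^\top/n$, and let $B_k$ be the symmetric matrix with $y^\top B_ky=n^{-1}\sum_{t\le n-k}y_ty_{t+k}$. Then $\hat\gamma_k=Y^\top HB_kHY$. The matrices $B_k$ are Frobenius-orthogonal and satisfy $\|B_k\|\le1/n$. For $k\ge1$, they have trace zero and $\|B_k\|_F^2=(n-k)/(2n^2)$.

The difference $HB_kH-B_k$ has nuclear norm at most $2/n$, and $k\gamma_k\le1$. For a standard series it follows that
$$\mathbf E|\hat\gamma_k-Y^\top B_kY|\le2/n,\qquad|\mathbf E\hat\gamma_k-\gamma_k|\le3/n. \tag{7}$$
Chernoff's bound, with parameter $ny/4$, and (4) give
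$$\Pr\{\pm(\hat\Gamma_i-\mathbf E\hat\Gamma_i)\ge y\}\le e^{-ny^2/8}\qquad(i\ge1,\ 0<y\le\tfrac12). \tag{8}$$
Let $\Gamma_i$ and $f_k$ be the population versions of $\hat\Gamma_i$ and $F_k$. By (3),
$$0\le1-f_k\le\frac{2\Gamma_{k+1}}{1-\phi^2}\le2\tau\Gamma_{k+1}. \tag{9}$$
Finally, put
$$m=\Big\lceil\frac{\log n}{4\log(1/\phi)}\Big\rceil,\qquad\ell=\lceil\tau\sqrt{\log n}\,\rceil.$$
Then $m\asymp\tau\log n$, $\ \tau\ll\ell\ll m$, and $n^{-1/2}/9\le\phi^{2m}\le n^{-1/2}$.

**Lemma 3.** *The following hold for a standard series.*

*(a) For deterministic $j\ge0$ and $K\ge1$ with $j+K\le n/2-1$,*
$$\max_{j\le k\le j+K}|(F_k-f_k)-(F_j-f_j)|=O_P(\sqrt{K/n}).$$
*Also $\max_{k\le K}|F_k-f_k|=O_P(\sqrt{K/n})$.*

*(b) $\Gamma_{k_n+1}=O_P(\sqrt{\log\tau/n})$.*

*(c) If $\eta_n\to0$, then $(k_n-m)_+=O_P(\ell)$ and $\hat\sigma^2_{\rm ISE}=1+O_P(\eta_n)$.*

*(d) For white noise, and $K\to\infty$ with $K\le\sqrt n$, we have $\min_{1\le i\le K}\hat\Gamma_i\le-\frac14\sqrt{\log K/n}$ with high probability. Moreover, $\hat\sigma^2_{\rm ISE}=1+O_P(n^{-1/2})$.*

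*Proof.* **(a)** For $k>l$, the matrix of $F_k-F_l$ has squared Frobenius norm at most $4(k-l)/n$. By (4), the centered increment has fourth moment at most $960(k-l)^2/n^2$.

We apply Billingsley (1999, Theorem 10.2): if partial sums with $S_0=0$ satisfy $\mathbf E(S_k-S_l)^4\le c^2(k-l)^2$, then $\Pr(\max_{k\le K}|S_k|\ge x)\le Cc^2K^2/x^4$ for a universal constant $C$. By (7), the accumulated bias is $O(K/n)$. The second claim follows because $F_0-f_0=O_P(n^{-1/2})$.

**(b)** Let $x=K\sqrt{\log\tau/n}$ for a fixed $K\ge1$. Since $\Gamma_i\le1/i$, the indices $i\ge1$ with $\Gamma_i\ge x$ form an interval $1\le i\le i^*=O(\sqrt n)$, possibly empty. If $\Gamma_{k_n+1}\ge x$, then $\hat\Gamma_i\le0$ for one of these indices.

For large $n$, (7) and (8) give $\Pr(\hat\Gamma_i\le0)\le\exp(-n\Gamma_i^2/32)$ at each of them. By (3), $\Gamma_{i^*-j}^2\ge x^2(1+8j/\tau)$. Summing over $j$,
$$\Pr(\Gamma_{k_n+1}\ge x)\le\tau^{-K^2/32}\Big(1+\frac{4\tau}{K^2\log\tau}\Big).$$
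This tends to zero as $K\to\infty$, uniformly in $\tau\ge2$.

**(c)** Here $m=o(n)$. Fix $J$. For $1\le j\le J$, let $I_j=\{m+(j-1)\ell+1,\dots,m+j\ell\}$ and
$$S_j=\sqrt{\frac n{2\ell}}\sum_{i\in I_j}\hat\Gamma_i,\qquad B^{(j)}=\sqrt{\frac n{2\ell}}\sum_{i\in I_j}(B_{2i}+B_{2i+1}).$$
We claim that
$$(S_1,\dots,S_J)\overset d\to\mathrm N_J(0,I). \tag{10}$$
The matrices $B^{(j)}$ are orthogonal and have trace zero, with $2\|B^{(j)}\|_F^2\to1$ and $\|B^{(j)}\|\le\sqrt{2\ell/n}\to0$. Write $Y=G^{1/2}\xi$ with $\xi$ white noise. By (5), it suffices to show that $S_j-\xi^\top B\xi=o_P(1)$, where $B=B^{(j)}$.

By (7), $S_j-Y^\top BY=O_P(\sqrt{\ell/n})$. Also $0\le\mathbf EY^\top BY\le\sqrt{n/(2\ell)}\,\phi^{2m}\to0$. It remains to control the variance of $Y^\top BY-\xi^\top B\xi$. Since $0\preceq G\preceq I$,
$$\|G^{1/2}BG^{1/2}-B\|_F\le2\|B(I-G^{1/2})\|_F\le2\|B(I-G)\|_F .$$
Each row of $B$, extended by zeros to $\mathbb Z$, is $(8n\ell)^{-1/2}$ times the indicator of at most two intervals. Shifting it by $k$ changes at most $4|k|$ entries. The corresponding row of $BG$ is the restriction to $\{1,\dots,n\}$ of the $\gamma_k$-weighted average of these shifts. Jensen's inequality and (3) therefore give
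$$\|B(I-G)\|_F^2\le n\sum_k\gamma_k\frac{4|k|}{8n\ell}\le\frac\tau{4\ell}\to0 .$$
This proves (10).

If $k_n\ge m+J\ell$, then $S_1,\dots,S_J$ are all positive, and the probability of this tends to $2^{-J}$. Hence $(k_n-m)_+=O_P(\ell)$, and $k_n<2m$ with high probability. Parts (a) and (b) together with (9) now give
$$|F_{k_n}-1|=O_P(\sqrt{m/n})+O_P(\tau\sqrt{\log\tau/n})=O_P(\eta_n).$$

**(d)** Let $g_i=\sqrt{n/2}\,Y^\top(B_{2i}+B_{2i+1})Y$ and $u^2=\frac12\log K$. By (5), uniformly over distinct $i,j\in\{1,\dots,K\}$,
$$\mathbf Ee^{-ug_i}=e^{u^2/2+o(1)},\qquad\mathbf Ee^{-u(g_i+g_j)}=e^{u^2+o(1)},\qquad\mathbf Ee^{-2ug_i}=e^{2u^2+o(1)}.$$
Thus $K^{-1}\sum_{i=1}^Ke^{-ug_i-u^2/2}$ has mean $1+o(1)$ and second moment at most $(1+o(1))(1+K^{-1/2})$. It tends to one in probability, so $\min_ig_i\le-u/3$ with high probability. By (7), centering changes the pair sums by $O_P(K/n)$ in total, and the first claim follows.

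Since $K$ may diverge arbitrarily slowly, $k_n=O_P(1)$. The second claim then follows from (a), because $f_k=1$ for white noise. ∎

## Appendix B: Theoretical Results

The lower bounds use three examples, each with $\theta=0$. Let $U,W,V,V'$ be independent. The series $U$ and $W$ are white noise, while $V$ and $V'$ are AR(1) series as in Assumption 1 with $\tau_j=\tau$. Put $\varepsilon=5\kappa^{-1/2}$, and suppose $\varepsilon\le h\le1$. The leading coordinates of $X$ are
$$
\begin{aligned}
&\text{(E1)}\qquad U+\sqrt h\,V,\quad U-\sqrt h\,V,\quad \frac{U+\varepsilon W}{\sqrt{1+\varepsilon^2}};\\
&\text{(E2)}\qquad U+V,\quad U-V,\quad \frac{U+\varepsilon W}{\sqrt{1+\varepsilon^2}},\quad\frac{V+\varepsilon V'}{\sqrt{1+\varepsilon^2}};\\
&\text{(E3)}\qquad U,\quad V,\quad U+V+\varepsilon W .
\end{aligned}
$$
Any remaining coordinates are independent white noise. The coordinates of $Z$ are ordered $U,V,W,V'$, omitting $V'$ where it is unused.

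In each example the rows of $A$ have squared length at most $3$, and direct inversion gives $\|A^{-1}\|^2\le6/\varepsilon^2$. Hence $\|\mathcal R^{-1}\|\le18/\varepsilon^2\le\kappa$, and Assumption 1 holds. When a proof splits the values of $n$ into cases, each case is treated along its own subsequence, and the examples are then interleaved.

**Lemma 4.** *Let $\hat\Sigma$ be any positive-definite matrix, with diagonal $s_1,\dots,s_d$. In (E1),*
$$\rho(Q)\le\frac{|\frac12(s_1+s_2)-s_3|}{h\,s_3}+\frac{2\varepsilon}h .$$
*In (E2), with $\Delta=\frac12(s_1+s_2)-s_3-s_4$, we have $|\Delta|\,\rho(Q)\le4\varepsilon s_3$.*

*Proof.* We have $s_i=w_i^\top Qw_i$, where $w_i^\top$ is the $i$th row of $A$. In both examples, $w_3$ is a unit vector within $\varepsilon$ of $e_1$. Therefore
$$|s_3-Q_{11}|\le2\varepsilon\lambda_{\max}(Q),\qquad\lambda_{\min}(Q)\le s_3\le\lambda_{\max}(Q).$$
In (E1), $\frac12(s_1+s_2)=Q_{11}+hQ_{22}$, so
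$$h\lambda_{\min}(Q)\le|\tfrac12(s_1+s_2)-s_3|+2\varepsilon\lambda_{\max}(Q).$$
Dividing by $h\lambda_{\max}(Q)$ gives the first claim.

In (E2), $\frac12(s_1+s_2)=Q_{11}+Q_{22}$ and $|s_4-Q_{22}|\le2\varepsilon\lambda_{\max}(Q)$. Hence $|\Delta|\le4\varepsilon\lambda_{\max}(Q)$, which gives the second. ∎

### B.1 Proof of Proposition 1

**(a)** Since $\tau=o(n)$, we have $\sqrt n\bar Z_n\overset d\to\mathrm N_d(0,I)$. The quadratic form in $\mathcal C(\hat\Sigma)$, evaluated at $\theta$, is $n\bar Z_n^\top Q^{-1}\bar Z_n$. Moreover $\det\hat\Sigma/\det\Sigma=\det Q$. Both claims follow.

**(b)** Let $G_j$ be the covariance matrix of $n$ consecutive values of $Z^{(j)}$. The tridiagonal form of $G_j^{-1}$ gives $\mathbf 1^\top G_j^{-1}\mathbf 1=n+\tau_j-1$. Conditionally on the centered sample, the coordinates of $\sqrt n\bar Z_n$ are therefore independent normals. Their variances are $n/(n+\tau_j-1)$, which is at least $1/2$ for large $n$.

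Suppose $c_nQ$ is positive-definite with determinant at most $K$. Its least eigenvalue $\lambda$ then satisfies $\lambda^d\le K\rho(Q)$. If $v$ is a corresponding unit eigenvector, coverage requires $|\sqrt n\,v^\top\bar Z_n|^2<\lambda\chi^2_{d,1-\alpha}$.

Both $\lambda$ and $v$ are functions of the centered sample, and the conditional density of $\sqrt n\,v^\top\bar Z_n$ is bounded by one. The conditional probability of the event in (b) is thus at most a constant times $\rho(Q)^{1/(2d)}$. Bounded convergence completes the proof. ∎

### B.2 Proof of Theorem 1

**(a)** Use (E1) with $h=\sqrt{\tau/n}$, so that $\varepsilon/h\to0$. Let $P_0=\mathrm N_n(0,I)$. Each of the first two coordinate series has law $P_1=\mathrm N_n(0,I+hG)$, where $G$ is the covariance matrix of $V$. The eigenvalues $\mu_i$ of $G$ lie in $[0,1]$ and sum to $n/\tau$. For large $n$,
$$\int\Big(\frac{dP_1}{dP_0}\Big)^2dP_0=\prod_i(1-h^2\mu_i^2)^{-1/2}\le\exp\Big(h^2\sum_i\mu_i^2\Big)\le e .$$
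By the Cauchy–Schwarz inequality, $P_1(E)\le\sqrt{eP_0(E)}$ for every event $E$. The hypothesis $T_n=1+o_P(h)$ therefore holds under $P_1$ as well as under $P_0$.

The third coordinate series has law $P_0$. So $T_n(X^{(i)})=1+o_P(h)$ for $i=1,2,3$, and Lemma 4 gives $\rho(Q)\to0$ in probability.

**(b)** We first construct estimators with relative error $O_P(\sqrt{\tau/n})$, using the annihilating polynomial of Prony's method. Let $b=\lceil\tau\rceil$, and for $r=0,\dots,2d$ put
$$\hat\Psi_r=(r+1)\hat\Sigma_{\rm BM}((r+1)b)-r\hat\Sigma_{\rm BM}(rb),$$
omitting the second term when $r=0$. Write $\|N\|_\Sigma=\|A^{-1}NA^{-\top}\|$ and $x_j=\phi_j^b\in[0,1/2]$, with the convention $0^0=1$. Lemma 1 gives
$$\Big\|\hat\Psi_r-\Sigma-\sum_{j=1}^dx_j^rN_j\Big\|_\Sigma=O_P(\sqrt{\tau/n}),\qquad N_j=-\frac{c_j(1-x_j)}bAe_je_j^\top A^\top .$$
Since $c_j/b\le1/2$, it also gives $\Sigma/3\preceq\hat\Psi_0\preceq2\Sigma$ with high probability.

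Consider the objective
$$\max_{0\le r\le2d}\Big\|\hat\Psi_0^{-1/2}\Big(\hat\Psi_r-\tilde\Sigma-\sum_{j=1}^d\tilde x_j^r\tilde N_j\Big)\hat\Psi_0^{-1/2}\Big\|$$
over symmetric matrices $\tilde\Sigma,\tilde N_j$ and numbers $\tilde x_j\in[0,1/2]$. Choose the first rational tuple, in a fixed enumeration, that comes within $1/n$ of the infimum. If $\hat\Psi_0$ is singular, set $\tilde\Sigma=0$. Comparison with the true tuple shows that
$$E_r=\tilde\Sigma-\Sigma+\sum_j\tilde x_j^r\tilde N_j-\sum_jx_j^rN_j$$
satisfies $\|E_r\|_\Sigma=O_P(\sqrt{\tau/n})$ for each $r$.

Let $p(x)=\sum_rp_rx^r=\prod_j(x-x_j)(x-\tilde x_j)$. Then
$$\sum_rp_rE_r=p(1)(\tilde\Sigma-\Sigma),\qquad p(1)\ge2^{-2d},\qquad\sum_r|p_r|\le(3/2)^{2d}.$$
Hence $\|\tilde\Sigma-\Sigma\|_\Sigma=O_P(\sqrt{\tau/n})$. Apply the same construction to a single coordinate series, with scalars in place of matrices and still with $d$ geometric terms. This gives a rule $\tilde T_n$ with $\tilde T_n(X^{(i)})/\Sigma_{ii}=1+O_P(\sqrt{\tau/n})$.

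Now let $r_n=\{\tau/(n\kappa)\}^{1/4}$, so that $\sqrt{\tau/n}\ll r_n\ll\kappa^{-1/2}$. In the manner of Hodges' estimator, define
$$T_n=\begin{cases}\hat\gamma_0&\text{if }|\hat\gamma_0-\tilde T_n|\le r_n\tilde T_n,\\ \tilde T_n&\text{otherwise.}\end{cases}$$
On white noise, $T_n=\hat\gamma_0$ with high probability, so $T_n=1+O_P(n^{-1/2})$. In general, $T_n(X^{(i)})/\Sigma_{ii}=1+O_P(r_n)$. By Lemma 2, the rescaling of $\tilde\Sigma$ to this diagonal is valid. ∎

### B.3 Proof of Theorem 2

**(b)** For $b=\lceil\tau\log n\rceil$ we have $\phi_j^b\le n^{-2}$. The terms $c_j/b$ in Lemma 1 cancel, leaving $2Q_{\rm BM}(2b)-Q_{\rm BM}(b)=I+O_P(\eta_n)$. Lemmas 3(c) and 2 give the result.

**(a)** Put $\omega=\kappa\eta_n^2$ and $\omega'=\min(\omega,\log n)^{1/2}$. Split the values of $n$ according to whether $\tau\log\tau/\log n\ge1/\omega'$. Where this holds, $\tau\to\infty$ and $\kappa\tau^2\log\tau/n\ge\omega/(1+\omega')\to\infty$. Where it does not, $\tau\log\tau=o(\log n)$ and $\kappa\tau\log n/n\to\infty$. Write $s_i=\hat\sigma^2_{\rm ISE}(X^{(i)})$.

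*Case 1: $\tau\to\infty$ and $\kappa\tau^2\log\tau/n\to\infty$.* This case needs only $d\ge3$. Use (E1), choosing $h$ so that
$$\varepsilon+\tau/\sqrt n\ \ll\ h\ \ll\ \tau\sqrt{\log\tau/n},$$
and let $K=\lfloor\sqrt\tau\rfloor$. For $Y_\pm=U\pm\sqrt hV$,
$$|\hat\gamma_k(Y_\pm)-\hat\gamma_k(U)|\le h|V|^2/n+2\sqrt h\,|U^\top HB_kHV| .$$
Here $\mathbf E|V|^2/n=1/\tau$ and $\mathbf E(U^\top HB_kHV)^2\le1/(n\tau)$. The maximum of the left side over $k\le2K+1$ is therefore
$$O_P\big(h/\tau+\sqrt{K/(n\tau)}\big)=o_P\big(\sqrt{\log K/n}\big).$$
By Lemma 3(d), both $Y_+$ and $Y_-$ have $k_n<K$ with high probability.

For $k<K$, the population partial sums of $Y_\pm$ lie in $[1,\,1+4Kh/\tau]$. Lemma 3(a), applied to $Y_\pm/\sqrt{1+h}$, gives
$$s_1,\ s_2=1+O_P\big(\sqrt{K/n}+Kh/\tau\big)=1+o_P(h).$$
Also $s_3=1+O_P(n^{-1/2})=1+o_P(h)$. Lemma 4 now gives $\rho(Q)\to0$ in probability.

*Case 2: $\tau\log\tau=o(\log n)$ and $\kappa\tau\log n/n\to\infty$.* Use (E2). Both $\varepsilon$ and $\tau\sqrt{\log\tau/n}$ are $o(\sqrt{m/n})$.

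Let $Y$ be any of the standard series $X^{(1)}/\sqrt2$, $X^{(2)}/\sqrt2$ and $X^{(4)}$. Each has $\Gamma_i\ge\phi^{2i}/(2\tau)$. By Lemma 3(b) and the lower bound on $\phi^{2m}$,
$$\phi^{-2(m-k_n-1)}=O_P(\tau\sqrt{\log\tau}).$$
Hence $(m-k_n)_+=O_P(\tau\log\tau)=o_P(m)$. Together with Lemma 3(c), this gives $k_n-m=o_P(m)$.

Apply Lemma 3(a) on a deterministic window around $m$, of length $o(m)$, that contains $k_n$ with high probability. It gives
$$F_{k_n}-F_m=f_{k_n}-f_m+o_P(\sqrt{m/n}).$$
Now $1-f_m\le2\phi^{2m}\le2n^{-1/2}$, and $1-f_{k_n}=O_P(\tau\sqrt{\log\tau/n})$ by (9) and Lemma 3(b). Thus
$$s_i=F_m(X^{(i)})+o_P(\sqrt{m/n}),\qquad i=1,2,4 .$$

Since $F_m$ is a quadratic form,
$$\tfrac12\{F_m(U+V)+F_m(U-V)\}=F_m(U)+F_m(V).$$
By Lemma 3(a) and polarization, $F_m(X^{(4)})=F_m(V)+O_P(\varepsilon)$. By Lemma 3(d), $s_3=1+O_P(n^{-1/2})$. Combining these,
$$\Delta=F_m(U)-1+o_P(\sqrt{m/n}).$$

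By (7), $F_m(U)=U^\top BU+O_P(m/n)$, where $B=B_0+2\sum_{k=1}^{2m+1}B_k$. This matrix has trace one, $2\|B\|_F^2\sim8m/n$ and $\|B\|=O(m/n)$. By (5), $\sqrt{n/m}\,\Delta\overset d\to\mathrm N(0,8)$. It follows that $\varepsilon/|\Delta|\to0$ in probability, and Lemma 4 completes the proof. ∎

### B.4 Proof of Theorem 3

We have $(\tau/n)^{2/3}=(\tau^2/b^2)^{1/3}(b/n)^{2/3}\le\delta_n^2$. Writing $\log n=\log\tau+\log(n/\tau)$ therefore gives
$$\eta_n^2\le2\tau^2\log\tau/n+o(\delta_n^2). \tag{11}$$
By Lemmas 1 and 3(c), Lemma 2 applies with $r_n=\delta_n$. This proves (b). Part (a) follows from $D=I+O_P(\delta_n)$ and $Q_{\rm BM}(b)=I+O_P(\delta_n)$.

For (c), by part (a) and Proposition 1(b), it suffices to show that $\rho(Q)\to0$ in probability along some sequence of chains. In (E3), the third row of the matrix $M$ in (6) begins
$$\big((D_3-D_1)/\varepsilon,\ (D_3-D_2)/\varepsilon,\ D_3\big).$$
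So $\|M\|\ge|D_1-D_2|/(2\varepsilon)$. Moreover,
$$\lambda_{\max}(Q)\ge\|M\|^2\lambda_{\min}(Q_{\rm BM}(b)),\qquad\lambda_{\min}(Q)\le Q_{11}=1+o_P(1).$$
Failure in (E3) thus follows once we show
$$|D_1-D_2|/\varepsilon\to\infty\quad\text{in probability.} \tag{12}$$
Put $\omega=\kappa\delta_n^2$, and split the values of $n$ into three cases.

*Case 1: $\kappa b/n\ge\omega^{1/3}$.* Use (E3). The batch-means estimate for $U$ is distributed as $\chi^2_{a-1}/(a-1)$, while its ISE is $1+O_P(n^{-1/2})$. Since $a\to\infty$ and $b\to\infty$, we get $\sqrt a(D_1-1)\overset d\to\mathrm N(0,1/2)$.

The variable $D_2$ is independent of $D_1$, and $\sqrt a\,\varepsilon\to0$. For each fixed $K$,
$$\Pr(|D_1-D_2|\le K\varepsilon)\le\sup_x\Pr\{|\sqrt a(D_1-1)-x|\le K\sqrt a\,\varepsilon\}\to0 .$$
This is (12). The argument uses only $\kappa b/n\to\infty$, and it is unchanged if $V$ is white noise. This proves the last assertion of (c).

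*Case 2: $\kappa b/n<\omega^{1/3}\le\kappa\tau^2\log\tau/n$.* Here $\tau^2\log\tau>b\to\infty$, so $\tau\to\infty$. Case 1 of Appendix B.3 applies and gives failure in (E1).

*Case 3: both $\kappa b/n$ and $\kappa\tau^2\log\tau/n$ are below $\omega^{1/3}$.* Use (E3). Now $\delta_n\sim\tau/b$ and $\sqrt{b/n}=o(\delta_n)$, and $\eta_n=o(\delta_n)$ by (11). Since $\phi^b\to0$, Lemmas 1 and 3(c) give
$$D_1=1+o_P(\delta_n),\qquad D_2=1+\frac{\tau^2-1}{4\tau b}+o_P(\delta_n).$$
As $\tau\ge2$, we obtain $D_2-D_1\ge(3/16-o_P(1))\delta_n$. Finally $\varepsilon=o(\delta_n)$, so (12) holds. ∎

### B.5 Proof of Theorem 4

Let $C$ be the Cholesky factor of $\Sigma$. The matrix $O=C^{-1}A$ is orthogonal, and $E=C^{-1}\hat C$ is the Cholesky factor of $OQ_{\rm BM}(b)O^\top$. By Lemma 1, $E\to I$ in probability. Furthermore,
$$\tilde X_t=\hat C^{-1}\theta+E^{-1}OZ_t,\qquad Q=O^\top E\operatorname{diag}\big(\hat\sigma^2_{\rm ISE}(\tilde X^{(i)})\big)E^\top O .$$
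It therefore suffices to show that $\hat\sigma^2_{\rm ISE}(\hat w^\top Z)\to1$ in probability whenever $\hat w-w=o_P(1)$ for deterministic unit vectors $w$. Below, population quantities at $\hat w$ mean the corresponding quadratic forms evaluated at $\hat w$. By (11), $\eta_n\to0$.

By (10) and polarization, the $d\times d$ matrix of each block sum $S_j$ is $O_P(1)$. Hence $S_j(\hat w)=S_j(w)+o_P(1)$, and (10) also holds at $\hat w$. As before, $k_n(\hat w)<2m$ with high probability.

Polarization, Lemma 3(a), and a union bound using (7) and (8) show that, at $\hat w$,
$$\max_{k\le2m}|F_k-f_k|=o_P(1),\qquad x:=\max_{1\le i\le2m}|\hat\Gamma_i-\Gamma_i|=O_P\big(\sqrt{\log m/n}\big).$$
On the event $k_n<2m$ we have $\hat\Gamma_{k_n+1}\le0$, so $\Gamma_{k_n+1}\le x$. By (9) and homogeneity, $0\le|\hat w|^2-f_{k_n}\le2\tau x$.

It remains to check that $\tau^2\log m/n\to0$. If $\tau\ge\log n$, then $\log m=O(\log\tau)$, and this follows from $\delta_n\to0$. Otherwise the expression is $O(\log^3n/n)$. Thus $F_{k_n}\to1$ in probability. ∎
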